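# On the Exact Sample Complexity of the Successor Representation in Factored Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective dimension of Le Lan et al. (2022) gives a sample size at which least squares generalizes from a state representation. We determine how far this sample size can be lowered for the top singular vectors of the successor representation, in environments made of $d$ copies of a symmetric Markov chain. As $d$ grows, we find the exact exponent of the sample complexity of the best estimator and, under a nondegeneracy condition, that of least squares. On the torus, both equal the exponent of the number of features. In the open room, the number of features, the optimal sample complexity, the sample complexity of least squares and the effective dimension have four different exponents. Thus the open room is polynomially harder than the torus for every estimator, the effective dimension overstates the difficulty, and least squares is polynomially suboptimal. In other environments, the effective dimension is an arbitrarily high power of the sample size that least squares needs.

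## 1 INTRODUCTION

A reinforcement learning agent must predict values at many more states than it observes. With a fixed $k$-dimensional state representation, the usual method is least-squares regression on sampled states. Le Lan et al. (2022) showed that this succeeds once the sample size is of order $d_{\rm eff}\log k$, where the *effective dimension* $d_{\rm eff}\ge k$ is the largest leverage of a state. For features built from the successor representation (Dayan, 1993), they found that a torus has $d_{\rm eff}\approx k$, whereas an open room has a larger effective dimension and generalizes worse in experiments. Their upper bound does not say how much of this penalty comes from the environment, from least squares, or from the analysis.

Existing theory does not separate these causes. The same sufficient condition appears in Cohen et al. (2013), and Chkifa et al. (2015) bound it for tensor-product polynomials. Chen and Price (2019) prove it necessary for a worst-case feature map. Moment conditions give other sufficient sample sizes for least squares (Oliveira, 2016; Tropp, 2025). In a well-specified Gaussian model, least squares is exactly minimax (Mourtada, 2022; El Hanchi et al., 2024), and Weinberger (2026) studies sharp sampling thresholds for that model on the Boolean cube. Under misspecification, weaknesses of least squares are known for worst-case bounded distributions (Vaškevičius and Zhivotovskiy, 2023) and in the supremum norm (Maran and Szepesvári, 2026).

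Our first contribution is a pair of exact thresholds for factored environments, one for the best estimator and one for least squares (Section 3). Just below its threshold, least squares can return almost zero for a value function that the features represent almost perfectly.

In Section 4, we compare the thresholds. Whenever $d_{\rm eff}$ is polynomially larger than $k$, some polynomial penalty is unavoidable, but it is strictly smaller than $d_{\rm eff}$ suggests. In the open room, each of the three causes contributes its own polynomial factor.

## 2 BACKGROUND

The state space has $S$ elements. We write $|\cdot|$ for the Euclidean norm, $\|f\|^2=|f|^2/S$ for functions of the state, and $\|\cdot\|_{\rm op}$ for the operator norm. A representation is identified with its span $\Phi\subseteq\mathbb R^S$, which has dimension $k$ and orthogonal projector $P_\Phi=I-P_\Phi^\perp$. The leverage of a state is $\ell(s)=S\,P_\Phi(s,s)$, and $d_{\rm eff}=\max_s\ell(s)$.

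### 2.1 Statistical Learning Theory

We observe $n$ i.i.d. pairs $(s_i,y_i)$, where $s_i$ is uniform and
$$y_i=V(s_i)+\eta_i,\qquad \mathbb E[\eta_i\mid s_i]=0,\qquad \mathbb E[\eta_i^2\mid s_i]\le\sigma^2 .$$
This covers Monte Carlo returns. Our lower bounds use $\sigma=0$, which is also a case of Theorem 1 of Le Lan et al. (2022).

**Definition 1.** An estimator $\hat V$ *generalizes at $n$* if, for every $V$, $\sigma$ and noise law, with probability at least $3/4$,
$$\|\hat V-V\|^2\le100\Big(\|P_\Phi^\perp V\|^2+\frac{\sigma^2k}{n}\Big).$$
Its *sample complexity* is the least $N$ such that it generalizes at all $n\ge N$. We write $N_{\rm ls}$ for the sample complexity of least squares on $\Phi$, and $N_{\rm opt}$ for the minimum over all estimators.

Estimators may be randomized, may know the dynamics, and need not take values in $\Phi$. Replacing $100$ by any larger constant leaves our exponents unchanged. Every $V$ is the value function of the reward $(I-\gamma P_\pi)V$. The definition is scale invariant, so a bound on rewards is no restriction.

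### 2.2 The Successor Representation of a Factored Environment

Fix a symmetric irreducible transition matrix $P_0$ on $m\ge2$ states, and let $L=I-P_0$. A state of the factored environment is $s=(s^1,\dots,s^d)\in[m]^d$. At each step, a uniformly chosen coordinate moves according to $P_0$.

For an $m\times m$ matrix $X$, let $X^{[d]}$ be the sum of the $d$ copies of $X$ acting on the separate coordinates. We identify vectors with diagonal matrices, and scalars with multiples of $I$. The successor representation is
$$(I-\gamma P_\pi)^{-1}=\big((1-\gamma)I+\gamma L^{[d]}/d\big)^{-1}.$$
Fix $0<E<\min_xL(x,x)$, and let $\Phi$ be spanned by the eigenvectors of $L^{[d]}$ with eigenvalue at most $Ed$. For every $\gamma\in(0,1)$, these are the top $k$ singular vectors of the successor representation, and no ties have to be broken. Unless stated otherwise, limits are taken as $d\to\infty$ with $P_0$ and $E$ fixed.

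## 3 CHARACTERIZING SAMPLE COMPLEXITY

All thresholds can be computed from the $m\times m$ matrix $L$. For $\beta\ge0$, let
$$a_\beta(x)=\beta E+\log\big(m\,e^{-\beta L}(x,x)\big).$$
Let $\mathcal Q$ be the set of distributions $q$ on $[m]$ with $\sqrt q^{\top}L\sqrt q\le E$.

**Definition 2 (Exponents).** With infima over $\beta\ge0$,
$$\begin{aligned}
\alpha_{\dim}&=\inf_\beta\Big\{\beta E+\log\operatorname{tr}e^{-\beta L}\Big\},&
\alpha_{\rm opt}&=\inf_\beta\Big\{\beta E+\sup_{v\in\mathbb R^m}\log\frac{m\operatorname{tr}e^{v-\beta L}}{\operatorname{tr}e^{v}}\Big\},\\
\alpha_{\rm ls}&=\inf_\beta\max_{q\in\mathcal Q}\,q\cdot a_\beta,&
\alpha_{\rm eff}&=\inf_\beta\max_x\,a_\beta(x).
\end{aligned}$$

A standard large-deviation computation (Lemma 1) gives $k=e^{\alpha_{\dim}d+o(d)}$ and $d_{\rm eff}=e^{\alpha_{\rm eff}d+o(d)}$. The sample-size condition of Le Lan et al. therefore has exponent $\alpha_{\rm eff}$.

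**Theorem 1 (The best estimator).** *For every $\delta>0$ there is $c>0$ such that the following hold for large $d$.*

*(a) There is an estimator, linear in the labels and with values in $\Phi$, that generalizes at every $n\ge e^{(\alpha_{\rm opt}+\delta)d}$.*

*(b) If $n\le e^{(\alpha_{\rm opt}-\delta)d}$, then for every estimator there is a $V$ such that, with noise-free labels, $\|\hat V-V\|^2>e^{cd}\|P_\Phi^\perp V\|^2$ with probability $1-o(1)$.*

*In particular, $N_{\rm opt}=e^{\alpha_{\rm opt}d+o(d)}$.*

*Proof.* See Appendix A. The lower bound uses typical subspaces (Schumacher, 1995). The estimator repeatedly corrects its residual, as in multilevel Monte Carlo approximation (Krieg, 2019). ∎

Replacing $\operatorname{tr}e^{v-\beta L}$ by $\operatorname{tr}(e^ve^{-\beta L})$ turns $\alpha_{\rm opt}$ into $\alpha_{\rm eff}$. The room for improvement in the effective-dimension bound thus comes entirely from the slack in the Golden–Thompson inequality.

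There is also an entropic formula. A density matrix is a real positive semidefinite matrix of trace one. Let $H$ denote the entropy of a distribution, or of the eigenvalues of a density matrix. Lemma 2 shows that
$$\alpha_{\rm opt}=\max\big\{\log m+H(\rho)-H(\operatorname{diag}\rho):\ \rho\text{ a density matrix},\ \operatorname{tr}\rho L\le E\big\}.\tag{1}$$
The quantity $H(\operatorname{diag}\rho)-H(\rho)$ is the relative entropy of coherence of Baumgratz et al. (2014). For $\rho$ of rank one, the objective is the Kullback–Leibler divergence that governs importance sampling (Chatterjee and Diaconis, 2018).

**Theorem 2 (Least squares).**

*(a) For every $\delta>0$ and large $d$, least squares generalizes at every $n\ge e^{(\alpha_{\rm ls}+\delta)d}$.*

*(b) Suppose that $\alpha_{\rm ls}<\alpha_{\rm eff}$. For every sufficiently small $\delta>0$ there is $c>0$ and, for large $d$, a $V$ with*
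$$\|V\|=1,\qquad\|P_\Phi^\perp V\|^2\le e^{-cd},$$
*such that least squares on $n=\lceil e^{(\alpha_{\rm ls}-\delta)d}\rceil$ noise-free labels gives $\|\hat V\|^2\le e^{-cd}$ with probability $1-o(1)$. In this case, $N_{\rm ls}=e^{\alpha_{\rm ls}d+o(d)}$.*

*Proof.* See Appendix A. ∎

The function in (b) is supported on states of high leverage. Least squares can fit the labels at those states one at a time, using a function of very small norm. Following the true signal would cost more, because every function in $\Phi$ has a tail on the states of low leverage, where the labels are zero. The main step is a lower bound on that tail (Lemma 4). It is a spectral inequality in the spirit of Lebeau and Robbiano (1995).

## 4 COMPARING TRANSITION STRUCTURES

The four exponents are always ordered, and the first three coincide only in the ideal case. Proofs for this section are in Appendix B.

**Theorem 3 (Ordering).** *We have*
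$$\alpha_{\dim}\le\alpha_{\rm opt}\le\alpha_{\rm ls}\le\alpha_{\rm eff},\qquad\alpha_{\rm ls}\le\alpha_{\dim}+\alpha_{\rm opt}.$$
*Either all four exponents are equal, or $\alpha_{\dim}<\alpha_{\rm opt}<\alpha_{\rm ls}$.*

In particular, least squares loses at most a factor $k^{1+o(1)}$ against the best estimator.

### 4.1 The Torus and the Open Room

For the torus, $P_0$ is the simple random walk on a cycle. For the open room, it is the walk on a path, where a step into a wall leaves the state unchanged. This convention keeps the walk symmetric; the grid of Le Lan et al. instead moves to a uniformly chosen neighbour.

**Corollary 1.** *On the torus, $N_{\rm opt}$, $N_{\rm ls}$ and $d_{\rm eff}$ are all $k^{1+o(1)}$. In the open room, for every $m\ge3$ and $0<E<1/2$,*
$$\alpha_{\dim}<\alpha_{\rm opt}<\alpha_{\rm ls}<\alpha_{\rm eff}\le\alpha_{\dim}+\log2 .$$
*Moreover, $\sup_{m,E}(\alpha_{\rm opt}-\alpha_{\dim})\ge\log(4/e)$.*

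So there are open rooms in which every estimator needs more than $1.47^dk$ samples. For $m=3$ and $E=1/4$, the four exponents are approximately $0.831$, $0.875$, $0.927$ and $0.941$. These numerical values are not used in any proof.

### 4.2 An Unbounded Gap

Unlike the loss of least squares, the loss of the effective-dimension bound has no limit.

**Proposition 1.** *For every integer $h\ge3$ there are $P_0$ and $E$ with $\alpha_{\rm ls}\le3+\log3$ and $\alpha_{\rm eff}\ge\log h$.*

## 5 CONCLUSION

For successor features of factored environments, the exponent $\alpha_{\rm eff}$ in the condition of Le Lan et al. can be lowered to $\alpha_{\rm ls}$ by a better analysis, to $\alpha_{\rm opt}$ by a better estimator, and no further. In the open room, both improvements are strict, and the second is impossible with least squares.

Our results identify exponents as $d\to\infty$ and do not give sharp constants for a two-dimensional grid. Theorem 2(b) shows failure on a range of exponents just below $\alpha_{\rm ls}$. This determines $N_{\rm ls}$, but does not show failure at every smaller sample size. When $\alpha_{\dim}<\alpha_{\rm ls}=\alpha_{\rm eff}$, we only know that the exponent of $N_{\rm ls}$ lies between $\alpha_{\rm opt}$ and $\alpha_{\rm ls}$.

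## References

- Baumgratz, Cramer and Plenio (2014). Quantifying coherence. *Phys. Rev. Lett.* 113.
- Chatterjee and Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Chen and Price (2019). Active regression via linear-sample sparsification. *COLT*.
- Chkifa, Cohen, Migliorati, Nobile and Tempone (2015). Discrete least squares polynomial approximation with random evaluations. *ESAIM: M2AN* 49.
- Cohen, Davenport and Leviatan (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.
- Dayan (1993). Improving generalization for temporal difference learning: the successor representation. *Neural Comput.* 5.
- El Hanchi, Maddison and Erdogdu (2024). Minimax linear regression under the quantile risk. *COLT*.
- Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Krieg (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49.
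- Lebeau and Robbiano (1995). Contrôle exact de l'équation de la chaleur. *Comm. PDE* 20.
- Le Lan, Tu, Oberman, Agarwal and Bellemare (2022). On the generalization of representations in reinforcement learning. *AISTATS*.
- Lindblad (1974). Expectations and entropy inequalities for finite quantum systems. *Comm. Math. Phys.* 39.
- Maran and Szepesvári (2026). Beyond least squares: uniform approximation and the hidden cost of misspecification. arXiv:2612.22499.
- Mourtada (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.
- Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.
- Schumacher (1995). Quantum coding. *Phys. Rev. A* 51.
- So (1992). Equality cases in matrix exponential inequalities. *SIAM J. Matrix Anal. Appl.* 13.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
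- Tropp (2025). Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578.
- Vaškevičius and Zhivotovskiy (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29.
- Weinberger (2026). Subspace uncertainty and sharp sampling thresholds on the Boolean cube. arXiv:2610.12358.

## A PROOFS FOR SECTION 3

We first fix notation, then prove the two theorems, and finally prove the four lemmas they use.

Each $a_\beta(x)$ is convex in $\beta$. It is at least $\beta E$, because $e^{-\beta L}(x,x)\ge1/m$. At $\beta=0$ it equals $\log m$ and has derivative $E-L(x,x)<0$. Hence the infima defining $\alpha_{\dim}$, $\alpha_{\rm ls}$, $\alpha_{\rm eff}$ and
$$J(q)=\inf_{\beta\ge0}q\cdot a_\beta$$
are attained in $(0,(\log m)/E]$, and $J$ is continuous.

The off-diagonal entries of $L$ are nonpositive, so $q\mapsto\sqrt q^\top L\sqrt q$ is convex. It vanishes at the uniform distribution. The minimax theorem gives
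$$\alpha_{\rm ls}=\max_{q\in\mathcal Q}J(q),\qquad\alpha_{\rm eff}=\max_qJ(q).$$

We also use the Gibbs variational principle. For symmetric $X$,
$$\log\operatorname{tr}e^X=\max_\rho\{H(\rho)+\operatorname{tr}\rho X\},$$
with unique maximizer $e^X/\operatorname{tr}e^X$.

### Proof of Theorem 1(a)

Since $\delta$ is arbitrary, we may assume $n\ge e^{(\alpha_{\rm opt}+3\delta)d}$.

**A projection with small columns.** Take $\beta$ and $v$ from Lemma 2, and set
$$A=(\beta L-v)^{[d]}/d,\qquad B=v^{[d]}/d .$$
Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,\beta E]$ and $0$ on $[\beta E+\delta,\infty)$. Define a matrix $W$ by its columns,
$$We_s=\chi\big(A+B(s,s)\big)e_s .$$
Since $\chi(y)^2\le e^{d(\beta E+\delta-y)}$ for all $y$, Lemma 2 gives
$$S|We_s|^2\le e^{\delta d}\prod_{j=1}^dm\,e^{\beta E-v(s^j)}e^{v-\beta L}(s^j,s^j)\le e^{(\alpha_{\rm opt}+2\delta)d}.$$

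Write $\chi(y)=\int\hat\chi(\omega)e^{i\omega y}d\omega$. As $B$ is diagonal, $W=\int\hat\chi(\omega)e^{i\omega A}e^{i\omega B}d\omega$. The commutator $[A,B]=\beta[L,v]^{[d]}/d^2$ has norm $O(1/d)$. The standard Trotter bound
$$\|e^{i\omega A}e^{i\omega B}-e^{i\omega(A+B)}\|_{\rm op}\le\tfrac12\omega^2\|[A,B]\|_{\rm op}$$
therefore gives $\|W-\chi(\beta L^{[d]}/d)\|_{\rm op}=O(1/d)$. It follows that $\|P_\Phi W-P_\Phi\|_{\rm op}=O(1/d)$.

Let $M=(P_\Phi W|_\Phi)^{-1}P_\Phi W$. This is a projection onto $\Phi$ with $\|M-P_\Phi\|_{\rm op}=O(1/d)$. Put $\psi_s=S\,Me_s\in\Phi$ and $D=2e^{(\alpha_{\rm opt}+2\delta)d}$. For large $d$, uniform $s$ and any function $g$,
$$\mathbb E[g(s)\psi_s]=Mg,\qquad\|\psi_s\|^2\le D,\qquad\mathbb E\|\psi_s\|^2=\operatorname{tr}M^\top M\le2k.\tag2$$

**The estimator.** Split the data into $d$ batches of size $b=\lfloor n/2d\rfloor$ and a last batch of size at least $n/2$. A batch $\mathcal I$ acts on $\Phi$ by
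$$f\mapsto f+\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big(y_i-f(s_i)\big)\psi_{s_i}.$$
Compose these affine maps in order. Let $\hat V$ be the fixed point of the composition if there is exactly one, and $0$ otherwise.

**Its error.** Let $g=V-MV$, so that $Mg=0$, and put $\Gamma=D\|g\|^2+2k\sigma^2$. In the variable $u=f-MV$, a batch acts as $u\mapsto Z_{\mathcal I}u+\xi_{\mathcal I}$, where
$$Z_{\mathcal I}u=u-\frac1{|\mathcal I|}\sum_{i\in\mathcal I}u(s_i)\psi_{s_i},\qquad
\xi_{\mathcal I}=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big(g(s_i)+\eta_i\big)\psi_{s_i}.$$
By (2), both are centered averages, with
$$\mathbb E\|Z_{\mathcal I}u\|^2\le\frac D{|\mathcal I|}\|u\|^2,\qquad\mathbb E\|\xi_{\mathcal I}\|^2\le\frac\Gamma{|\mathcal I|}.$$

Write the composition as $u\mapsto Zu+\xi$. The batches are independent, and $D/b\le e^{-\delta d/2}$ for large $d$. Summing over an orthonormal basis of $\Phi$ gives $\mathbb E\|Z\|_{\rm op}^2\le ke^{-\delta d^2/2}\to0$. Minkowski's inequality gives
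$$(\mathbb E\|\xi\|^2)^{1/2}\le\sqrt{2\Gamma/n}+\sqrt{\Gamma/b}\,\sum_{j\ge1}e^{-j\delta d/4}\le\sqrt{3\Gamma/n}.$$
Since $\hat V-MV=(I-Z)^{-1}\xi$, Markov's inequality shows that $\|\hat V-MV\|^2\le16\Gamma/n$ with probability at least $4/5-o(1)$.

Finally, $MV-P_\Phi V=(M-P_\Phi)P_\Phi^\perp V$ has norm $O(1/d)\|P_\Phi^\perp V\|$, and $D/n\to0$. On the same event,
$$\|\hat V-V\|^2\le(1+o(1))\|P_\Phi^\perp V\|^2+64\sigma^2k/n.\qquad∎$$

### Proof of Theorem 1(b)

We may assume $n\le e^{(\alpha_{\rm opt}-4\delta)d}$. Mix a maximizer in (1) with a small amount of $\mathbf 1\mathbf 1^\top/m$. This gives a density matrix $\rho$, with diagonal $q$, such that
$$\operatorname{tr}\rho L<E,\qquad\log m+H(\rho)-H(q)\ge\alpha_{\rm opt}-\delta .$$
Let $R=\rho^{\otimes d}$. Let $Q$ be its spectral projector onto eigenvalues at most $e^{-(H(\rho)-\delta)d}$, and let
$$\mathcal B=\{s:R(s,s)\ge e^{-(H(q)+\delta)d}\}.$$
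Each of $\operatorname{tr}RP_\Phi^\perp$, $\operatorname{tr}R(I-Q)$ and $\sum_{s\notin\mathcal B}R(s,s)$ is the probability that an average of $d$ bounded i.i.d. variables deviates from its mean by a fixed amount. By Hoeffding's inequality, all three are at most $e^{-4cd}$ for some $c>0$.

Draw $g\sim\mathcal N(0,R)$ and set $V=1_{\mathcal B}\,g$. Then $\mathbb E|V-g|^2\le e^{-4cd}$ and $\mathbb E|P_\Phi^\perp V|^2\le4e^{-4cd}$. With probability $1-o(1)$,
$$|V-g|^2\le e^{-3cd},\qquad|P_\Phi^\perp V|^2\le e^{-3cd}.\tag3$$

Let $j$ be the number of sampled states in $\mathcal B$. Since $|\mathcal B|\le e^{(H(q)+\delta)d}$, we have $\mathbb Ej\le e^{(H(\rho)-2\delta)d}$. The labels reveal at most $j$ coordinates of $g$. Given the data, $g$ is therefore Gaussian with covariance $\Sigma=R^{1/2}(I-\Theta)R^{1/2}$, where $\Theta$ is an orthogonal projector of rank at most $j$. With probability $1-o(1)$,
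$$\operatorname{tr}\Sigma=1-\operatorname{tr}R\Theta\ge1-e^{-4cd}-j\,e^{-(H(\rho)-\delta)d}\ge\tfrac12 .$$
On this event, for every estimate $\hat V$ and every $\lambda>0$, a Gaussian integral gives
$$\mathbb E\big[e^{-\lambda|g-\hat V|^2}\mid\text{data}\big]\le\det(I+2\lambda\Sigma)^{-1/2}\le(1+\lambda)^{-1/2}.$$
Taking $\lambda=e^{cd}$ shows that $|g-\hat V|^2>e^{-cd}$ with probability $1-o(1)$. Together with (3), this gives $|\hat V-V|^2>e^{cd}|P_\Phi^\perp V|^2$. The probability is an average over $V$, so some fixed $V$ achieves it. ∎

### Proof of Theorem 2

Write $\alpha=\alpha_{\rm ls}$. Let $a=a_\beta$ for a $\beta$ attaining it, and put
$$Y(s)=\sum_{j=1}^d\big(a(s^j)-\alpha\big).$$
By Lemma 1, $\ell(s)\le e^{\alpha d+Y(s)}$.

Choose features $\phi(s)\in\mathbb R^k$ spanning $\Phi$ with $\mathbb E\phi\phi^\top=I$, so that $|\phi(s)|^2=\ell(s)$. Let $\phi_i=\phi(s_i)$ and $G=\sum_i\phi_i\phi_i^\top$. Let $G_{\mathcal A}$ be the same sum restricted to $s_i\in\mathcal A$.

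Suppose that $\|1_{\mathcal A}f\|^2\ge2\lambda\|f\|^2$ for all $f\in\Phi$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) then gives
$$\mathbb P(G_{\mathcal A}\succeq\lambda nI)\ge1-k\exp\Big(-\frac{\lambda n}{4\max_{\mathcal A}\ell}\Big).\tag4$$

**Part (a).** By Lemma 3, (4) applies with $\mathcal A=\{Y\le\delta d/2\}$ and $\lambda=1/4$. So $G\succeq nI/4$ with probability $1-o(1)$. The least-squares fit is an orthogonal projection of the label vector. On this event, therefore,
$$\mathbb E\big[\|\hat V-P_\Phi V\|^2\mid s_1,\dots,s_n\big]\le\frac4n\sum_i(P_\Phi^\perp V)(s_i)^2+\sigma^2\operatorname{tr}G^{-1}.$$
The expectation of the right side over this event is at most $4(\|P_\Phi^\perp V\|^2+\sigma^2k/n)$. Markov's inequality proves (a).

**Part (b).** Let $\lambda=e^{-\delta d/10}$, and define the disjoint sets
$$\mathcal A=\{Y\le-2\delta d\},\qquad\mathcal B=\{\ell\ge e^{(\alpha-\delta/2)d}\}.$$
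For small $\delta$ we have $C(2\delta)^{5/4}<\delta/10$, with $C$ as in Lemma 4. By that lemma, (4) applies to $\mathcal A$ and $\lambda$ for large $d$. Since $\max_{\mathcal A}\ell\le ne^{-\delta d}$, the event $\mathcal G=\{G_{\mathcal A}\succeq\lambda nI\}$ has probability $1-o(1)$.

Mix a maximizer of $J$ over $\mathcal Q$ with a small amount of the uniform distribution. This gives $q$ with $\sqrt q^\top L\sqrt q<E$ and $J(q)>\alpha-\delta/4$. Let $f_0=\sqrt S\,(\sqrt q)^{\otimes d}$, which has norm one. By Hoeffding's inequality, $\|P_\Phi^\perp f_0\|$ is exponentially small. So is $\|1_{\mathcal B^c}f_0\|$, by Hoeffding's inequality, Lemma 1 and the continuity of $J$. Hence
$$V=1_{\mathcal B}f_0\,/\,\|1_{\mathcal B}f_0\|$$
has exponentially small approximation error.

The labels vanish on $\mathcal A$, and least-squares residuals are orthogonal to fitted values. On $\mathcal G$, this gives
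$$\lambda n\|\hat V\|^2\le\sum_{s_i\in\mathcal A}\hat V(s_i)^2\le\sum_i(V-\hat V)(s_i)^2=\sum_{s_i\in\mathcal B}V(s_i)\,(V-\hat V)(s_i).\tag5$$

Let a subscript $-i$ indicate that sample $i$ is omitted, keeping the threshold $\lambda n$ in $\mathcal G_{-i}$. When $s_i\in\mathcal B$, the events $\mathcal G$ and $\mathcal G_{-i}$ coincide. On them, the Sherman–Morrison formula gives
$$(V-\hat V)(s_i)=w_i\,(V-\hat V_{-i})(s_i),\qquad w_i=\frac1{1+\phi_i^\top G_{-i}^{-1}\phi_i}.$$
By Cauchy–Schwarz, $w_i^2\le w_i\le\phi_i^\top G_{-i}\phi_i/|\phi_i|^4$. Given $s_i$, the last expression has mean at most $n/\ell(s_i)$. Therefore
$$\mathbb E\big[1_{\mathcal G_{-i}}w_i^2V(s_i)^2\big]\le2e^{-\delta d/2}.$$
On $\mathcal G_{-i}$ we also have $\lambda n\|\hat V_{-i}\|^2\le\sum_{j\ne i}V(s_j)^2$. Since $s_i$ is independent of the other samples,
$$\mathbb E\big[1_{\mathcal G_{-i}}(V-\hat V_{-i})(s_i)^2\big]\le2+2/\lambda\le4/\lambda .$$
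Applying Cauchy–Schwarz to each term on the right of (5) yields
$$\mathbb E\big[1_{\mathcal G}\|\hat V\|^2\big]\le3\lambda^{-3/2}e^{-\delta d/4}=3e^{-\delta d/10}.$$
Markov's inequality proves (b). ∎

**Lemma 1.** *For all $\beta\ge0$, $\ell(s)\le\exp\sum_ja_\beta(s^j)$. If $q_s$ is the empirical distribution of $s^1,\dots,s^d$, then $\log\ell(s)=dJ(q_s)+O(\sqrt d)$ uniformly in $s$. Also, $\log k=d\,\alpha_{\dim}+O(\sqrt d)$.*

*Proof.* The upper bounds follow from $P_\Phi\preceq e^{\beta(Ed-L^{[d]})}$.

For the lower bound, write $P_\Phi(s,s)=\mathbb P(\sum_j\Lambda_j\le Ed)$. Here the $\Lambda_j$ are independent, and $\Lambda_j$ follows the spectral measure of $L$ at $s^j$. Tilt each law by $e^{-\beta\Lambda_j}$, where $\beta$ attains $J(q_s)$. By stationarity in $\beta$, the tilted sum has mean $Ed$.

Each law has an atom at zero and a positive mean, and $\beta$ is bounded. The tilted variances are thus bounded away from zero. By the Berry–Esseen theorem, for large $d$ the tilted sum lies in $[Ed-\sqrt d,Ed]$ with probability at least a constant $c>0$. Undoing the tilt gives $\ell(s)\ge c\,e^{-\beta\sqrt d}e^{dJ(q_s)}$.

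The same argument applies to $k/S$, with each $\Lambda_j$ a uniformly chosen eigenvalue of $L$. ∎

**Lemma 2.** *Formula (1) holds. For every $\delta>0$ there are $\beta\ge0$ and $v\in\mathbb R^m$ with*
$$m\,e^{\beta E-v(x)}\,e^{v-\beta L}(x,x)\le e^{\alpha_{\rm opt}+\delta}\quad\text{for all }x.$$

*Proof.* Let $h_\beta(v)=\log\operatorname{tr}e^{v-\beta L}-\log\operatorname{tr}e^v$. The Gibbs principle and the identity $-H(q)=\sup_v\{q\cdot v-\log\operatorname{tr}e^v\}$ give
$$\sup_vh_\beta(v)=\max_\rho\{H(\rho)-H(\operatorname{diag}\rho)-\beta\operatorname{tr}\rho L\}.$$
The function $H(\operatorname{diag}\rho)-H(\rho)$ is the quantum relative entropy of $\rho$ with respect to $\operatorname{diag}\rho$. It is convex in $\rho$, because relative entropy is jointly convex (Lindblad, 1974). The minimax theorem now gives (1).

For the second claim, choose $\beta$ within $\delta/2$ of the infimum defining $\alpha_{\rm opt}$. Let $p=e^v/\operatorname{tr}e^v$ and $\epsilon=\delta/(2m)$. The function $h_\beta(v)+\epsilon\sum_x\log p_x$ depends only on $p$, and it tends to $-\infty$ at the boundary of the simplex. It therefore has a maximizer. Differentiating in $v(x)$ there gives
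$$\frac{e^{v-\beta L}(x,x)}{\operatorname{tr}e^{v-\beta L}}=(1+m\epsilon)p_x-\epsilon .$$
Hence $e^{-v(x)}e^{v-\beta L}(x,x)\le e^{\delta/2+h_\beta(v)}$, as required. ∎

In the next two lemmas, $a$, $\alpha$ and $Y$ are as in the proof of Theorem 2. For $f\in\Phi$ with $\|f\|=1$, let $\mathbb P_f$ and $\mathbb E_f$ refer to the distribution $f(s)^2/S$.

**Lemma 3.** *There are $C,t_0>0$ and a function $\kappa\ge0$, independent of $d$ and $f$, such that*
$$\big|\mathbb E_fe^{(t+i\theta)Y}\big|\le e^{(Ct^2-t\kappa(\theta))d}\qquad(0\le t\le t_0,\ \theta\in\mathbb R).$$
*In particular, for fixed $\delta>0$, $\mathbb P_f(Y>\delta d)\to0$ uniformly in $f$. If $\alpha_{\rm ls}<\alpha_{\rm eff}$, then $\kappa(\theta)\ge c\theta^2$ for some $c>0$ and all small $\theta$.*

*Proof.* The convex program $\alpha=\max_{q\in\mathcal Q}q\cdot a$ is strictly feasible. So there is a multiplier $\mu\ge0$ such that
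$$q\cdot a-\alpha\le\mu\big(\sqrt q^\top L\sqrt q-E\big)\quad\text{for every distribution }q.$$
Replacing the entries of a vector $u$ by their absolute values does not increase $u^\top Lu$. It follows that
$$K:=\mu(L-E)-(a-\alpha)\succeq0 .$$
Put $U=e^{i\theta(a-\alpha)}$ and $\kappa(\theta)=\frac12\lambda_{\min}(K+U^*KU)\ge0$.

Let $T=e^{-t\mu(L-E)/2}$. Since $f\in\Phi$, we can write $f=T^{\otimes d}f'$ with $\|f'\|\le1$. Hence $|\mathbb E_fe^{(t+i\theta)Y}|\le\|X\|_{\rm op}^d$, where
$$X=Te^{t(a-\alpha)/2}\,U\,e^{t(a-\alpha)/2}T=U\Big(I-\tfrac t2(K+U^*KU)\Big)+O(t^2)$$
uniformly in $\theta$. For small $t$, this gives $\|X\|_{\rm op}\le1-t\kappa(\theta)+Ct^2$, which proves the first claim. The tail bound follows from Markov's inequality with $\theta=0$ and $t$ small.

Now suppose that $\alpha<\alpha_{\rm eff}$. Since $\min a\le\alpha<\alpha_{\rm eff}\le\max a$, the vector $a$ is not constant and $\mu>0$. By the Perron–Frobenius theorem, the smallest eigenvalue of $K$ is simple, with a strictly positive unit eigenvector $u$. Thus $K\succeq c'(I-uu^\top)$ for some $c'>0$, and
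$$\kappa(\theta)\ge\frac{c'}2\big(1-|u^\top Uu|\big)=\frac{c'}2\Big(1-\Big|\sum_xu_x^2e^{i\theta a(x)}\Big|\Big).$$
This is at least $c\theta^2$ near zero, because $a$ has positive variance under the weights $u_x^2$. ∎

**Lemma 4.** *Suppose that $\alpha_{\rm ls}<\alpha_{\rm eff}$. There is $C$ such that, for all small $\delta>0$, all $d\ge d_0(\delta)$ and all $f\in\Phi$ with $\|f\|=1$,*
$$\mathbb P_f(Y\le-\delta d)\ge e^{-C\delta^{5/4}d}.$$

*Proof.* Call this probability $\epsilon$. We may assume $\epsilon\le1/4$. Put $Y'=Y+\delta d$, $t=\delta^{5/8}$ and $\theta_0=\delta^{1/4}$, and define
$$F(z)=\mathbb E_f\big[e^{zY'}\,1\{Y'>0\}\big].$$
This function is entire, and bounded on the half-plane $\operatorname{Re}z\le t$. On the boundary line, it differs from $\mathbb E_fe^{zY'}$ by at most $\epsilon$. For small $\delta$, Lemma 3 therefore gives constants $C_1,c_1>0$, independent of $\delta$, with
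$$\begin{aligned}
|F(t+i\theta)|&\le\mathbb E_fe^{tY'}\le e^{C_1\delta^{5/4}d}&&\text{for all }\theta,\\
|F(t+i\theta)|&\le\epsilon+e^{-c_1\delta^{9/8}d}&&\text{for }\theta_0\le\theta\le2\theta_0 .
\end{aligned}$$
Lemma 3 also gives $\mathbb P_f(0<Y'\le2\delta d)\ge1/2$ for large $d$. Hence
$$F(t-\theta_0)\ge\tfrac12e^{-2\delta^{5/4}d}.$$

The subharmonic function $\log|F|$ is at most the Poisson integral of its boundary values. Seen from $t-\theta_0$, the segment $t+i[\theta_0,2\theta_0]$ has harmonic measure $\omega=(\arctan2-\arctan1)/\pi$. Therefore
$$\tfrac12e^{-2\delta^{5/4}d}\le\big(\epsilon+e^{-c_1\delta^{9/8}d}\big)^{\omega}\,e^{C_1\delta^{5/4}d}.$$
With $C_2=(2+C_1)/\omega$, this reads
$$\epsilon+e^{-c_1\delta^{9/8}d}\ge2^{-1/\omega}e^{-C_2\delta^{5/4}d}.$$
For small $\delta$ we have $c_1\delta^{9/8}>2C_2\delta^{5/4}$. The claim follows for large $d$, with $C=2C_2$. ∎

## B PROOFS FOR SECTION 4

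We use the Golden–Thompson inequality: $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ for symmetric $A$ and $B$, with equality exactly when they commute (So, 1992).

### Proof of Theorem 3

Taking $v=0$ gives $\alpha_{\dim}\le\alpha_{\rm opt}$. The inequality $\alpha_{\rm ls}\le\alpha_{\rm eff}$ is immediate.

Let $\rho$ be a maximizer in (1), with diagonal $q$. Since $\rho(x,y)\le\sqrt{q_xq_y}$, we have $q\in\mathcal Q$. Let $\beta>0$ attain $J(q)$. Let $L'$ be the principal submatrix of $L$ on the support of $q$, and on that support put $v(x)=\log\big(q_x/e^{-\beta L}(x,x)\big)$. The Gibbs principle and Golden–Thompson give
$$\begin{aligned}
\alpha_{\rm opt}-J(q)&\le H(\rho)+q\cdot v-\beta\operatorname{tr}\rho L\\
&\le\log\operatorname{tr}e^{v-\beta L'}\le\log\sum_{x:\,q_x>0}q_x\frac{e^{-\beta L'}(x,x)}{e^{-\beta L}(x,x)}\le0 .
\end{aligned}\tag6$$
The last step follows by expanding in powers of $P_0$. By irreducibility, it is strict unless $q$ has full support. Thus $\alpha_{\rm opt}\le J(q)\le\alpha_{\rm ls}$.

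Suppose that $\alpha_{\rm opt}=\alpha_{\rm ls}$. Then every step of (6) is an equality. So $q$ has full support, and $v$ commutes with $L$. By irreducibility $v$ is constant, and hence $\rho=e^{-\beta L}/\operatorname{tr}e^{-\beta L}$.

This $\rho$ is positive definite. The first-order condition for (1) says that $-\log\rho+\log q-\beta'L$ is a multiple of $I$ for some $\beta'$. Its off-diagonal entries force $\beta'=\beta$, and then $q$ is uniform. Thus $a_\beta$ is constant, and
$$\alpha_{\rm eff}\le J(q)=\alpha_{\rm opt}=H(\rho)\le\alpha_{\dim},$$
where the last step is the Gibbs principle. All four exponents are then equal.

Suppose instead that $\alpha_{\dim}=\alpha_{\rm opt}$, and now let $\beta$ attain $\alpha_{\dim}$. The matrix $\rho=e^{-\beta L}/\operatorname{tr}e^{-\beta L}$ has $\operatorname{tr}\rho L=E$ and $H(\rho)=\alpha_{\dim}$. By (1), its diagonal must be uniform. Hence $a_\beta\equiv\alpha_{\dim}$, and again all four exponents are equal.

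Finally, for any $q\in\mathcal Q$, Jensen's inequality gives $\sum_xq_x\log e^{-\beta L}(x,x)\le\log\operatorname{tr}e^{-\beta L}-H(q)$. Therefore
$$\alpha_{\rm ls}\le\alpha_{\dim}+\max_{q\in\mathcal Q}\{\log m-H(q)\}.\tag7$$
Taking $\rho=\sqrt q\sqrt q^\top$ in (1) shows that
$$\log m-H(q)\le\alpha_{\rm opt}\qquad(q\in\mathcal Q).\tag8$$
Together, (7) and (8) give $\alpha_{\rm ls}\le\alpha_{\dim}+\alpha_{\rm opt}$. ∎

### Proof of Corollary 1

On a cycle, $e^{-\beta L}$ has constant diagonal, so $\alpha_{\rm eff}=\alpha_{\dim}$. Theorems 1 and 2(a) then give the claim for the torus.

For the path, let $p(j)$ be the heat kernel at time $\beta>0$ from $0$ to $j$ on the cycle of length $2m$. Reflection gives
$$e^{-\beta L}(x,x)=p(0)+p(2x-1).$$
The differences $\Delta(j)=p(j)-p(j+1)$, for $0\le j<m$, solve the heat equation with boundary conditions $\Delta(-1)=-\Delta(0)$ and $\Delta(m)=-\Delta(m-1)$. This linear system is irreducible with nonnegative off-diagonal coefficients, and it starts at $(1,0,\dots,0)$. So all $\Delta(j)$ are positive, and $a_\beta$ is maximal exactly at $x=1$ and $x=m$.

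For $m\ge3$, a distribution on these two states has $\sqrt q^\top L\sqrt q=1/2>E$, so it is not in $\mathcal Q$. Taking $\beta$ to attain $\alpha_{\rm eff}$ gives $\alpha_{\rm ls}<\alpha_{\rm eff}$. Theorem 3 supplies the other strict inequalities.

The eigenvalues of $L$ are $1-\cos(\pi j/m)$ for $0\le j<m$. Its unit eigenvectors are cosines with entries at most $\sqrt{2/m}$ in absolute value. Hence $\alpha_{\rm eff}\le\alpha_{\dim}+\log2$.

For the last claim, take $q_x\propto e^{-x^2/2\tau^2}$, $E=\sqrt q^\top L\sqrt q$ and $\beta=4\tau^2$. Let $m\to\infty$ and then $\tau\to\infty$. Comparing sums with Gaussian integrals gives
$$\beta E\to\tfrac12,\qquad H(q)=\tfrac12\log\frac{\pi e\tau^2}2+o(1),\qquad\frac{\operatorname{tr}e^{-\beta L}}m=\frac{1+o(1)}{\sqrt{8\pi\tau^2}} .$$
By (8),
$$\alpha_{\rm opt}-\alpha_{\dim}\ge\log m-H(q)-\beta E-\log\operatorname{tr}e^{-\beta L}\to\log(4/e).\qquad∎$$

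### Proof of Proposition 1

The exponents do not change when $L$ and $E$ are rescaled together. On $\{-1,1\}^h$, let $L_0=\frac12\sum_j(I-\mathrm{flip}_j)$, and let $\Pi$ average over permutations of the $h$ bits. Take
$$L=L_0+h(I-\Pi),\qquad E=1 .$$
Then $I-L/(2h)$ is a symmetric irreducible transition matrix, and $L(x,x)\ge h/2>E$.

On permutation-invariant functions, $L$ has simple eigenvalues $0,1,\dots,h$. Its other eigenvalues are at least $h$. Hence
$$\operatorname{tr}e^{-L}\le\frac1{1-e^{-1}}+(2/e)^h<3,$$
and $\alpha_{\dim}\le1+\log3$. The logarithmic Sobolev inequality on the cube (Gross, 1975) states that $\log m-H(q)\le2\sqrt q^\top L_0\sqrt q$. The right side is at most $2$ on $\mathcal Q$, so (7) gives $\alpha_{\rm ls}\le3+\log3$.

The unit vector $x\mapsto(mh)^{-1/2}\sum_jx_j$ is an eigenvector of $L$ with eigenvalue $1$. At the all-ones state $x$, this gives $a_\beta(x)\ge\beta+\log(he^{-\beta})=\log h$ for every $\beta$. Thus $\alpha_{\rm eff}\ge\log h$. ∎
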